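# Phase Transitions in Consistency and Exact Sampling for the Trippa–Favaro Class of Normalized Random Measures

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The class $\mathcal C$ of Trippa & Favaro (2012) consists of normalized random measures whose predictive weights can depend on all the observed frequencies. We ask what this dependence does in large i.i.d. samples where frequent species coexist with a positive proportion of singletons. Every prior in $\mathcal C$ is weakly consistent at each discrete and each non-atomic distribution, yet it may be inconsistent at mixtures of the two. This happens beyond an explicit threshold for the non-atomic mass, and the posterior then moves mass from the true atoms to the singletons. More generally, among homogeneous normalized random measures whose small jumps behave like those of a Gamma process, we characterize those that are consistent at every distribution. Finally, for priors in $\mathcal C$, we determine the exact exponential growth rate of the coalescence time of the Trippa–Favaro sampler. This rate can be positive even when the prior is consistent at every distribution.

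*Key words:* Bayesian non-parametrics, coupling from the past, mixtures of Dirichlet processes, normalized random measures with independent increments, phase transition, posterior consistency, species sampling

## 1. Introduction

Normalized random measures with independent increments (NRMIs), due to Regazzini *et al.* (2003), extend the Dirichlet process of Ferguson (1973) by normalizing a general completely random measure (CRM). They serve as priors in the model

$$X_i\mid\tilde p\ \overset{\text{i.i.d.}}{\sim}\ \tilde p,\qquad \tilde p\sim\Pi .$$

Trippa & Favaro (2012) singled out the class $\mathcal C$ of homogeneous NRMIs with jump intensity

$$\rho(ds)=a\sum_{i=0}^{\gamma}\beta_i\,e^{-\tau s}s^{i-1}\,ds,\qquad a,\tau,\beta_0>0,\quad \beta_1,\dots,\beta_\gamma\ge0. \tag{1}$$

They showed that $\mathcal C$ is dense in the homogeneous NRMIs and that its predictive distributions can be sampled exactly by coupling from the past. The class was designed so that the predictive weight of one species may depend on the frequencies of all the others.

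This design raises a question. Can a large number of rare species permanently distort what the prior learns about a common one? The intensity (1) adds only finitely many jumps to a Gamma CRM, so one might expect the data to erase the difference. They need not. Take $\rho(ds)=(s^{-1}+4)e^{-s}ds$ and draw the data from $\frac12\delta_z+\frac12P_c$, with $P_c$ non-atomic. We show that the posterior concentrates at $\frac5{12}\delta_z+\frac7{12}P_c$.

Several results on the consistency of related priors are available. Freedman & Diaconis (1983) showed that mixtures of Dirichlet priors can be inconsistent when their total masses are unbounded; see also Linero (2026). James (2008) and De Blasi *et al.* (2013) studied the Pitman–Yor process and Gibbs-type priors, where inconsistency arises because the prior guess keeps a positive weight. Jang *et al.* (2010) gave, under side conditions, criteria for general species sampling priors. These are expressed through the limiting behaviour of the predictive weights, which is what has to be determined here.

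The closest work is Zhang & Hu (2022). They treat possibly non-homogeneous NRMIs at purely discrete and purely non-atomic distributions, under a monotonicity assumption on the Lévy intensity. The example above violates that assumption, and its failure is invisible at both kinds of distribution. It also does not involve the prior guess, whose weight tends to zero.

Our first result concerns the homogeneous NRMIs with $\int_{(0,x]}s\rho(ds)\sim\theta x$ as $x\to0$, for some $\theta\in(0,\infty)$. Within this family, and with no further assumption, we give a necessary and sufficient condition for consistency at every distribution. When $\rho$ has an exponential tail, we identify the posterior limits by maximizing an explicit function of one variable. For $\mathcal C$ this decides consistency for every prior and every true distribution. The same function governs the exact sampler for $\mathcal C$: the depth of its deepest valley is the exponential rate of the coalescence time.

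Section 2 fixes the setting. Section 3 states the results on consistency, whose proofs are in the Appendix. Section 4 analyses the sampler and ends with examples.

## 2. NRMIs of logarithmic type

Let $\alpha_0$ be a non-atomic probability measure on a complete separable metric space $\mathbb X$. Let $\rho$ be an infinite measure on $(0,\infty)$ with $\int\min(s,1)\rho(ds)<\infty$. We write $\tilde\mu$ for the CRM with Lévy intensity $\rho(ds)\alpha_0(dx)$, and put $T=\tilde\mu(\mathbb X)$ and $\tilde p=\tilde\mu/T$. For $u>0$ and $m\ge1$ define

$$\psi(u)=\int(1-e^{-us})\rho(ds),\qquad \kappa_m(u)=\int s^me^{-us}\rho(ds),\qquad \ell(u)=u\kappa_1(u)=u\psi'(u).$$

The quantity $\ell(u)$ is the expected number of singletons in a Poisson sample with intensity $u\tilde\mu$. We set $\ell^*=\sup_u\ell(u)$.

**Definition 1.** *The NRMI $\tilde p$ is of logarithmic type, with constant $\theta\in(0,\infty)$, if $x^{-1}\int_{(0,x]}s\rho(ds)\to\theta$ as $x\to0$.*

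This holds whenever $\rho$ has a density asymptotic to $\theta/s$ at the origin. In particular it holds in $\mathcal C$, with $\theta=a\beta_0$. The ratio in definition 1 is bounded on $(0,\infty)$, so integration by parts and dominated convergence give

$$\lim_{u\to\infty}u^m\kappa_m(u)=\theta\,\Gamma(m),\qquad m\ge1. \tag{2}$$

Thus $\ell$ is positive and real analytic, with $\ell(0+)=0$ and $\ell(\infty)=\theta\le\ell^*<\infty$. Moreover $\psi(u)\sim\theta\log u$.

Let the sample $(X_1,\dots,X_n)$ have distinct values $X_1^*,\dots,X_k^*$ with frequencies $n_1,\dots,n_k$. Define the latent variable $U$ by requiring that $UT$ be Gamma$(n,1)$ and independent of $(\tilde\mu,X_1,\dots,X_n)$.

**Theorem 1.** (Cf. James *et al.*, 2009) *Given the sample, $U$ has density proportional to $u^{n-1}e^{-\psi(u)}\prod_{j=1}^k\kappa_{n_j}(u)$. Given the sample and $U=u$, the measure $\tilde\mu$ is the sum of a CRM $\tilde\mu^{(u)}$ with intensity $e^{-us}\rho(ds)\alpha_0(dx)$ and of one jump at each $X_j^*$, with law $s^{n_j}e^{-us}\rho(ds)/\kappa_{n_j}(u)$. These $k+1$ components are independent.*

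We denote this joint law of $(U,\tilde\mu)$ by $\Pi_n$ and, as is customary, use it for every sample. The law of $U$, $T$ and the $k$ jumps depends only on the partition induced by the sample, and every partition has positive prior probability. Hence the weights of the observed species involve no arbitrary choice on null sets, and $UT$ is Gamma$(n,1)$ under $\Pi_n$.

**Definition 2.** *The prior is consistent at $P_0$ if, for almost every i.i.d. sequence from $P_0$, we have $\Pi_n(\tilde p\in O)\to1$ for every weak neighbourhood $O$ of $P_0$.*

Write

$$P_0=\sum_jp_j\delta_{z_j}+\lambda P_c,$$

where the $z_j$ are distinct, $p_j>0$, and $P_c$ is a non-atomic probability measure. We call $\lambda\in[0,1]$ the non-atomic mass. Among the first $n$ observations, let $N_j$ count those equal to $z_j$, and let $D_n$ count those that are not atoms of $P_0$. Put $r_n=\#\{j:N_j>0\}$. Almost surely,

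$$N_j/n\to p_j\ \text{ for all }j,\qquad D_n/n\to\lambda,\qquad r_n/n\to0. \tag{3}$$

The last limit follows from $r_n\le L+\sum_{j>L}N_j$. Also almost surely, the $D_n$ observations are distinct and, if $\lambda>0$, their empirical distribution converges weakly to $P_c$. All limits below are taken along a fixed sequence with these properties. We write $P(f)=\int f\,dP$.

## 3. Posterior consistency

### 3.1. Consistency at every distribution

The first proposition classifies the NRMIs of logarithmic type. It does not require $\rho$ to have a density, full support or a regular tail.

**Proposition 1.** *An NRMI of logarithmic type is consistent at every discrete $P_0$ and at every non-atomic $P_0$. It is consistent at every $P_0$ if and only if at least one of the following holds:*

1. *$\ell(u)\le\theta$ for all $u>0$;*
2. *$\int_1^\infty e^{ts}\rho(ds)<\infty$ for all $t>0$;*
3. *$x^{-1}\log\rho([x,cx])\to0$ as $x\to\infty$, for all $c>1$.*

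*If all three fail, it is inconsistent at some $P_0$ with finitely many atoms and $P_c=\alpha_0$.*

Condition 1 says that the expected number of singletons never overshoots its limit. Assumption 4 of Zhang & Hu (2022) makes $\ell$ non-decreasing, and so implies condition 1 for priors of logarithmic type.

When $\ell$ overshoots, the singletons pull $U$ towards a finite value, which forces the jumps at the true atoms to be of order $n$. Under condition 2 such jumps are too costly, and $U$ escapes to infinity. Under condition 3 they cost nothing on the exponential scale. In all other cases the two effects can compete.

*Remark 1.* Restricting $\rho$ to $(0,x]$ changes the prior by at most $\rho((x,\infty))$ in total variation. By condition 2, this makes any NRMI of logarithmic type consistent at every $P_0$.

### 3.2. Posterior limits and the threshold for the class $\mathcal C$

Suppose that $\rho$ has an exponential tail, that is,

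$$\lim_{x\to\infty}x^{-1}\log\rho([x,\infty))=-\tau,\qquad 0<\tau<\infty. \tag{4}$$

Put $w=\tau/(\tau+u)$ and $W=\tau/(\tau+U)$, and define

$$Q(w)=\frac{\ell(u)}{\theta(1-w)},\qquad Q(0)=1,\qquad F_\lambda(w)=\log(1-w)+\lambda\log Q(w).$$

For $\lambda<1$ the function $F_\lambda$ is continuous on $[0,1)$, vanishes at $0$ and tends to $-\infty$ at $1$. Let $\mathcal M_\lambda$ be its compact set of maximizers. With $\inf\emptyset=\infty$, set

$$\lambda_*=\inf\left\{\frac{-\log(1-w)}{\log Q(w)}:\ 0<w<1,\ Q(w)>1\right\}.$$

Note that $\lambda_*<1$ exactly when $\ell^*>\theta$.

**Proposition 2.** *Let the NRMI be of logarithmic type and satisfy (4), and let $0<\lambda<1$. Almost surely, for every bounded continuous $f$,*

$$\operatorname{dist}(W,\mathcal M_\lambda)\to0\quad\text{and}\quad \tilde p(f)-(1-W)P_0(f)-WP_c(f)\to0 \tag{5}$$

*in $\Pi_n$-probability. Hence the prior is consistent at $P_0$ if $\lambda<\lambda_*$. If $\lambda>\lambda_*$, the posterior probability of some weak neighbourhood of $P_0$ tends to zero.*

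The intensities (1) satisfy (4), and for them $Q$ is a polynomial:

$$Q(w)=\sum_{i=0}^\gamma q_iw^i,\qquad q_i=\frac{i!\,\beta_i}{\beta_0\tau^i}.$$

More generally, $u^m\kappa_m(u)=\theta\,\Gamma(m)(1-w)^mQ_m(w)$, where $Q_m(w)=\sum_iq_i\binom{m+i-1}{i}w^i$ and $Q_1=Q$. By theorem 1, the posterior density of $W$ is

$$\pi(w)\propto w^{\theta-1}(1-w)^{n-1}G(w),\qquad G(w)=\exp\Big\{\theta\sum_{i=1}^\gamma\frac{q_iw^i}{i}\Big\}\prod_{j=1}^kQ_{n_j}(w). \tag{6}$$

This expression also settles the critical case $\lambda=\lambda_*$.

**Proposition 3.** *A prior in $\mathcal C$ is consistent at $P_0$ if and only if either $\lambda=1$ or*

$$(1-w)\,Q(w)^\lambda<1\qquad\text{for all }w\in(0,1).$$

Consistency therefore depends on $P_0$ only through $\lambda$, and it does not depend on $a$ or $\alpha_0$. For $\gamma=1$ the function $F_\lambda$ is strictly concave, and the prior is inconsistent exactly when $1/q_1<\lambda<1$. The limit of $W$ is then

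$$\frac{\lambda q_1-1}{q_1(1+\lambda)}.$$

The values $q_1=4$ and $\lambda=1/2$ give the example of section 1.

The next proposition shows that good and very bad behaviour are both dense, in the sense of proposition 2 of Trippa & Favaro (2012).

**Proposition 4.** *Let $\tilde p$ be any homogeneous NRMI as in section 2, not necessarily of logarithmic type, and let $\varepsilon\in(0,1)$. There are $\tilde p_1,\tilde p_2$ in $\mathcal C$, with parameters differing only in $\beta_0$, that can be coupled with $\tilde p$ so that*

$$\mathbb P\Big(\sup_B|\tilde p(B)-\tilde p_i(B)|>\varepsilon\Big)<\varepsilon,\qquad i=1,2.$$

*The prior $\tilde p_1$ is consistent at every $P_0$. For $\tilde p_2$, we have $\mathcal M_\lambda\subset[1-\varepsilon,1)$ whenever $\varepsilon\le\lambda<1$.*

For these $\lambda$, every posterior limit under $\tilde p_2$ gives each true atom at most $\varepsilon$ times its true mass.

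## 4. The cost of the exact sampling scheme

Throughout this section the prior belongs to $\mathcal C$. Expand $G(w)=\sum_{h\ge0}G_hw^h$ and put $\nu_w(h)=G_hw^h/G(w)$. The latent integer $H=H(\mathbb X)$ of Trippa & Favaro (2012, equations (19)–(21)) satisfies

$$H\mid W=w\ \sim\ \nu_w,\qquad W\mid H=h\ \sim\ \text{Beta}(\theta+h,n).$$

One step of their sampler maps $h$ to $w=\Upsilon(\theta+h)/\{\Upsilon(\theta+h)+\nabla\}$, and then maps $w$ to the $\Phi$-quantile of $\nu_w$. Here $\Upsilon$ is a standard Gamma process, $\nabla$ is Gamma$(n,1)$ and $\Phi$ is uniform, all independent. Both maps are non-decreasing.

Let $(\underline w_t,\underline h_t)$ and $(\bar w_t,\bar h_t)$ be the coupled chains started from $h=0$ and $h=\infty$, so that $\bar w_1=1$. As in Propp & Wilson (1996), the backward coalescence time $C$ satisfies

$$\mathbb P(C>t)=\mathbb P\big((\underline w_t,\underline h_t)\ne(\bar w_t,\bar h_t)\big).$$

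The data are fixed, and probabilities refer to the randomness of the algorithm. Define

$$\Delta(\lambda)=\sup_{0\le x\le y\le z<1}\big[\min\{F_\lambda(x),F_\lambda(z)\}-F_\lambda(y)\big],\qquad S(w)=\frac{(1-w)Q'(w)}{Q(w)}.$$

**Proposition 5.** *Let the prior belong to $\mathcal C$, and let the data be i.i.d. from any $P_0$ with non-atomic mass $\lambda\in[0,1]$. For almost every data sequence,*

$$n^{-1}\log\mathbb E[C]\to\Delta(\lambda),$$

*and $n^{-1}\log C\to\Delta(\lambda)$ in probability. Moreover, $\Delta(\lambda)=0$ for every $\lambda$ if and only if $\max(S,1)$ is non-increasing on $(0,1)$.*

The proof uses the bottleneck and Dirichlet form methods for reversible chains (Levin *et al.*, 2009) and the positivity of two-block Gibbs samplers (Liu *et al.*, 1994). Monotonicity lets us avoid the factor two that Cheeger's inequality would lose in the exponent.

*Proof.* We have $1\le Q_m\le Q(1)m^\gamma$ on $[0,1]$. By concavity and (3), $\sum_{j:N_j>0}\log N_j\le r_n\log(n/r_n)=o(n)$. Therefore

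$$(1-w)^{n-1}G(w)=\exp\{(n-1)F_\lambda(w)+o(n)\}\quad\text{uniformly on }[0,1). \tag{7}$$

Put $m(y)=\min\{\Pi_n(W\le y),\Pi_n(W>y)\}$.

*Lower bound.* Fix $y\in(0,1)$. Run a stationary chain $(W_t,H_t)$ with the same random maps, from an independent initial state. Given $H_0=h$, the variables $W_0$ and $W_1$ are independent Beta$(\theta+h,n)$.

This density is monotone or unimodal, so on one of $(0,y]$ and $[y,1)$ it is bounded by its value at $y$. That interval has probability at most this value. Averaging over $h$ gives

$$\mathbb P(W_0\le y<W_1)=\mathbb P(W_1\le y<W_0)\le\pi(y).$$

Since $\underline w_t\le W_t$ and $\underline w_t$ is independent of $W_0$,

$$\mathbb P(\underline w_t>y)\le\mathbb P(W_t>y\mid W_0\le y)\le t\,\pi(y)/m(y).$$

The same bound holds for $\mathbb P(\bar w_t\le y)$. Coalescence implies one of these two events, so

$$\mathbb P(C\le t)\le2t\,\pi(y)/m(y). \tag{8}$$

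For $x\le y\le z$, (6) and (7) give

$$\liminf_n n^{-1}\log\{m(y)/\pi(y)\}\ge\min\{F_\lambda(x),F_\lambda(z)\}-F_\lambda(y).$$

By (8), $\mathbb P(C\le e^{n(\Delta(\lambda)-\varepsilon)})\to0$ for every $\varepsilon>0$.

*Upper bound.* Let $\Lambda=\sup_y m(y)/\{y\pi(y)\}$. By (7), uniformly in $y$,

$$\frac{\Pi_n(W\le y)}{y\pi(y)}\le e^{n[\sup_{x\le y}F_\lambda(x)-F_\lambda(y)]+o(n)},\qquad \frac{\Pi_n(W>y)}{y\pi(y)}\le y^{-\theta}e^{n[\sup_{z\ge y}F_\lambda(z)-F_\lambda(y)]+o(n)}.$$

For $y\le1/n$ the first bound is $e^{o(n)}$. For $y>1/n$ we have $y^{-\theta}\le n^\theta$ and take the smaller bound. Thus

$$\Lambda\le e^{n\Delta(\lambda)+o(n)}. \tag{9}$$

Put $A=\gamma k+\theta Q(1)$. The mean $wG'(w)/G(w)$ of $\nu_w$ is at most $A-\theta$ for all $w\le1$. The function $f_h(w)=\nu_w((h,\infty))$ is continuous and non-decreasing, with $f_h(0)=0$. It satisfies

$$wf_h'(w)=\operatorname{Cov}_{\nu_w}(H,\mathbb 1\{H>h\})\le A.$$

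Let $H,H'$ be conditionally independent draws from $\nu_W$, with $W\sim\pi$. They have the law of two consecutive states of the stationary $h$-chain. Set

$$\chi_h=\mathbb P(H\le h<H')=\mathbb E[f_h(W)\{1-f_h(W)\}].$$

We claim that

$$\min\{\mathbb P(H\le h),\mathbb P(H>h)\}\le(2+30A\Lambda)\chi_h. \tag{10}$$

The symmetric difference of $\{H>h\}$ and $\{f_h(W)>1/2\}$ has probability $\mathbb E[\min\{f_h(W),1-f_h(W)\}]\le2\chi_h$. This proves (10) if the second event is empty.

Otherwise that event is $\{W>y\}$ for some $y$ with $f_h(y)=1/2$, and the left side of (10) is at most $2\chi_h+\Lambda y\pi(y)$. The derivative of $\log\{w\pi(w)\}$ with respect to $\log w$ is at most $A$. So on $[ye^{-1/(4A)},y]$ we have $1/4\le f_h\le1/2$ and $w\pi(w)\ge e^{-1/4}y\pi(y)$. Hence

$$\chi_h\ge\frac3{16}\,\frac{e^{-1/4}}{4A}\,y\pi(y)\ge\frac{y\pi(y)}{30A},$$

and (10) follows.

Now let $\phi$ be bounded and non-decreasing, with increments $d_h=\phi(h+1)-\phi(h)$. Its Dirichlet form satisfies

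$$\mathcal E(\phi)=\mathbb E\big[\{\phi(H')-\phi(H)\}^2;\,H<H'\big]\ge\sum_hd_h^2\chi_h.$$

Let $N=\lceil2A\rceil$, $\phi_1(h)=\phi(\min(h,N))$ and $\phi_2=\phi-\phi_1$. By the Cauchy–Schwarz inequality and (10),

$$\operatorname{Var}\phi_1(H)\le N(2+30A\Lambda)\,\mathcal E(\phi).$$

Markov's inequality gives $\nu_w([0,N])\ge1/2$ for all $w$, so $\mathbb E[\phi_2(H)^2]\le2\mathcal E(\phi)$. Therefore

$$\operatorname{Var}\phi(H)\le R\,\mathcal E(\phi),\qquad R=2N(2+30A\Lambda)+4.$$

The transition operator $K$ of the $h$-chain is a positive semi-definite self-adjoint contraction. Consequently

$$\operatorname{Var}K\phi(H)\le\operatorname{Var}\phi(H)-\mathcal E(\phi)\le(1-1/R)\operatorname{Var}\phi(H).$$

Since $K$ preserves monotonicity, this can be iterated. Let $\varphi_t(h)$ be the expected state after $t\ge1$ steps from $h$. As $0\le\varphi_1\le A$, we get $\operatorname{Var}\varphi_t(H)\le A^2e^{-(t-1)/R}$.

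The stationary law $\varpi(h)\propto G_h\Gamma(\theta+h)/\Gamma(\theta+h+n)$ satisfies

$$\nu_1(h)\le(1+h/\theta)^n\,\varpi(h)\le n!\,e^{1+h/\theta}\,\varpi(h).$$

Also $\log G(x)=O(n)$ for each fixed $x\ge1$. It follows that both $1/\varpi(0)$ and $\sum_h\nu_1(h)^2/\varpi(h)$, summed over the support, are $e^{O(n\log n)}$. Since $\bar h_1\sim\nu_1$ and $\underline h_1\ge0$, the Cauchy–Schwarz inequality yields

$$\mathbb P(C>t+2)\le\mathbb E[\bar h_{t+1}-\underline h_{t+1}]\le\nu_1(\varphi_t)-\varphi_t(0)\le e^{O(n\log n)-(t-1)/(2R)}.$$

Hence $\mathbb E[C]=O(Rn\log n)$, which is at most $e^{n\Delta(\lambda)+o(n)}$ by (9). Together with the lower bound and Markov's inequality, this proves both limits.

Finally, $(1-w)F_\lambda'(w)=\lambda S(w)-1$. Thus $\Delta(\lambda)>0$ exactly when $\lambda S(x)<1<\lambda S(z)$ for some $x<z$. This occurs for some $\lambda\in[0,1]$ exactly when $\max(S,1)$ fails to be non-increasing. $\square$

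We first apply these results to the three models in Table 1 of Trippa & Favaro (2012). They have $\gamma=9$ and, respectively, $q_i=1/(i+1)$, $q_i=1$ and $q_i=i+1$. For the first two, comparison of coefficients gives $(1-w)Q\le1$ and $S\le1$.

For the third, $Q(w)<(1-w)^{-2}$ on $(0,1)$ and $Q'(0)=2$. It is therefore inconsistent exactly when $1/2<\lambda<1$. Here $S(w)=2-110w^9/Q(w)$ is decreasing, and the limit of $W$ solves $S(w)=1/\lambda$. For $\lambda=0.9$ the root is approximately $0.804$, so a species of true abundance $0.1$ is eventually estimated at approximately $0.02$.

Next take $Q(w)=1+qw^2$. Then $(1-w)Q\le1$ on $(0,1)$ if and only if $q\le4$, while $\max(S,1)$ is non-increasing if and only if $q\le3$. The value $q=4$ corresponds to $\rho(ds)=(s^{-1}+2s)e^{-s}ds$. In this case $e^{F_1(w)}=1-w(1-2w)^2$ equals $1$ at $0$ and at $1/2$, and has minimum $25/27$ between them. This prior is consistent at every $P_0$, yet on $n$ distinct observations its expected coalescence time is $(27/25)^{n+o(n)}$. Table 1 shows that all four combinations of the two properties occur.

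Table 1. *Consistency and coalescence time in the class $\mathcal C$*

| Prior | Consistent at every $P_0$ | $\mathbb E[C]=e^{o(n)}$ for every $P_0$ |
|---|---|---|
| Models 1 and 2 | yes | yes |
| Model 3 | no | yes |
| $Q=1+qw^2$, $3<q\le4$ | yes | no |
| $Q=1+qw^2$, $q>4$ | no | no |

## References

De Blasi, P., Lijoi, A. & Prünster, I. (2013). An asymptotic analysis of a class of discrete nonparametric priors. *Statist. Sinica* **23**, 1299–1321.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1**, 209–230.

Freedman, D. A. & Diaconis, P. (1983). On inconsistent Bayes estimates in the discrete case. *Ann. Statist.* **11**, 1109–1118.

James, L. F. (2008). Large sample asymptotics for the two-parameter Poisson–Dirichlet process. *IMS Collections* **3**, 187–199.

James, L. F., Lijoi, A. & Prünster, I. (2009). Posterior analysis for normalized random measures with independent increments. *Scand. J. Statist.* **36**, 76–97.

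Jang, G. H., Lee, J. & Lee, S. (2010). Posterior consistency of species sampling priors. *Statist. Sinica* **20**, 581–593.

Levin, D. A., Peres, Y. & Wilmer, E. L. (2009). *Markov chains and mixing times*. American Mathematical Society, Providence.

Linero, A. R. (2026). A simple example of Bayesian nonparametric inconsistency. arXiv:2607.28958.

Liu, J. S., Wong, W. H. & Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* **81**, 27–40.

Propp, J. G. & Wilson, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms* **9**, 223–252.

Regazzini, E., Lijoi, A. & Prünster, I. (2003). Distributional results for means of normalized random measures with independent increments. *Ann. Statist.* **31**, 560–585.

Trippa, L. & Favaro, S. (2012). A class of normalized random measures with an exact predictive sampling scheme. *Scand. J. Statist.* **39**, 444–460.

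Zhang, J. & Hu, Y. (2022). Large sample asymptotic analysis for normalized random measures with independent increments. arXiv:2207.03032.

## Appendix

### Preliminary estimates

Let the NRMI be of logarithmic type. Convergence of random variables is in $\Pi_n$-probability. Put $I(x)=x-1-\log x\ge0$ and

$$\eta_m(u)=\int e^{-mI(us/m)}\rho(ds)=(eu/m)^m\kappa_m(u).$$

Since $\int e^{-I(us/m)}\rho(ds)=e\,\ell(u/m)$, every non-empty Borel set $E\subset(0,\infty)$ satisfies

$$\int_{\{us/m\in E\}}e^{-mI(us/m)}\rho(ds)\le e\,\ell(u/m)\exp\{-(m-1)\inf\nolimits_EI\}. \tag{11}$$

In particular $\eta_m\le e\ell^*$. By theorem 1, the posterior density of $U$ is

$$Z_n^{-1}\,u^{-1}e^{-\psi(u)}\{\ell(u)/\theta\}^{D_n}\prod_{j:N_j>0}\eta_{N_j}(u), \tag{12}$$

where $Z_n$ is the normalizing constant. Given $U=u$, the jump $J_j$ at an observed atom $z_j$ has law $e^{-N_jI(us/N_j)}\rho(ds)/\eta_{N_j}(u)$. Put $Y_j=UJ_j/N_j$, so that

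$$\tilde p(\{z_j\})=Y_j\,\frac{N_j}{UT},\qquad \frac{N_j}{UT}\to p_j. \tag{13}$$

Because $\psi(u)\ge\psi(u/m)$, we have $\int_0^\infty u^{-1}e^{-\psi(u)}\ell(u/m)\,du\le1$ for all $m\ge1$. To bound integrals of (12), we keep one factor for this integral and replace the others by their suprema. The factors $\eta_{N_j}$ then contribute at most $e^{o(n)}$, since $r_n=o(n)$.

For a fixed non-empty Borel set $B$ and $\delta>0$, write $\ell_B=\sup_B\ell$ and $I_\delta=\inf_{|x-1|\ge\delta}I(x)>0$. Keeping a singleton factor in the first case and using (11) in the second, we obtain

$$Z_n\Pi_n(U\in B)\le(\ell_B/\theta)^{\lambda n}e^{o(n)}\qquad(\lambda>0), \tag{14}$$

$$Z_n\Pi_n(U\in B,\ |Y_j-1|\ge\delta)\le(\ell_B/\theta)^{\lambda n}e^{-np_jI_\delta+o(n)}. \tag{15}$$

We also have

$$\liminf_n n^{-1}\log Z_n\ge0. \tag{16}$$

To see this, fix $c>1$. Definition 1 gives $\rho((x,cx])\ge\theta(c-1)/(2c)$ for small $x$. So for large $n$, all $m\le n$ and all $u\in[n^2,2n^2]$,

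$$\eta_m(u)\ge e^{-mI(c)}\,\theta(c-1)/(2c).$$

On this interval $\psi=O(\log n)$ and $\ell\to\theta$ uniformly. Integrating over it bounds the left side of (16) below by $-I(c)$. Now let $c\downarrow1$.

Suppose that $\lambda>0$. By (14), (16) and $\ell(0+)=0$, there is $u_0>0$ with $\Pi_n(U<u_0)\to0$. Let $\tilde p^{\,c}$ be the restriction of $\tilde p$ to the $D_n$ observations that are not atoms of $P_0$. Given $U=u$, the jumps at these points, multiplied by $u$, are i.i.d. with mean

$$b(u)=u\kappa_2(u)/\kappa_1(u)=1-u\ell'(u)/\ell(u).$$

By (2), $b(\infty)=1$, and their second moment $u^2\kappa_3(u)/\kappa_1(u)$ is bounded on $[u_0,\infty)$. Chebyshev's inequality and $UT/n\to1$ give, for bounded continuous $f$,

$$\tilde p^{\,c}(f)-\lambda b(U)P_c(f)\to0. \tag{17}$$

**Lemma 1.** *Let $V=V_n$ take values in $[0,1]$, with $V=0$ if $\lambda=0$. Suppose that $Y_j-(1-V)\to0$ for every atom $z_j$, and that $\lambda b(U)-\lambda-(1-\lambda)V\to0$. Then $\tilde p(f)-(1-V)P_0(f)-VP_c(f)\to0$ for every bounded continuous $f$.*

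*Proof.* Fix $L$. By (13) and (17), the integral of $f$ against $\tilde p^{\,c}+\sum_{j\le L}\tilde p(\{z_j\})\delta_{z_j}$ differs from

$$(1-V)\sum_{j\le L}p_jf(z_j)+\{\lambda+(1-\lambda)V\}P_c(f)$$

by a term tending to zero. Taking $f=1$ shows that the rest of $\tilde p$ has mass at most $\sum_{j>L}p_j$, up to a term tending to zero. Let $L\to\infty$. $\square$

### Proof of proposition 1

*Sufficiency.* Suppose first that

$$Z_n\ge(\ell^*/\theta)^{\lambda n}e^{-o(n)}. \tag{18}$$

Then (15) gives $Y_j\to1$. If $\lambda>0$, (14) gives $\ell(U)\to\ell^*$. A sequence along which $\ell$ tends to $\ell^*$ can accumulate only at infinity or at maximizers of $\ell$, so $b(U)\to1$. Lemma 1 with $V=0$ yields consistency.

By (16), inequality (18) holds if $\lambda=0$ or if condition 1 holds. Otherwise $\ell^*>\theta$, and the supremum is attained at some $u_*$. If $\lambda=1$, integration over shrinking neighbourhoods of $u_*$ proves (18).

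The same integration proves (18) under condition 3. Indeed, $\eta_m(u)\ge e^{-mI(c)}\rho([m/u,cm/u])$, and each $\eta_m$ is positive and continuous. So for every $c>1$ there is $a_c>0$ with

$$\eta_m(u)\ge a_ce^{-2mI(c)}\qquad\text{for all }m\ge1,\ u\in[u_*/2,2u_*].$$

As $r_n=o(n)$, the product in (12) is at least $e^{-o(n)}$ on that interval.

It remains to treat condition 2 with $0<\lambda<1$. For $u\le L$ and any $t>0$,

$$\eta_m(u)\le(eL/m)^m\int s^m\rho(ds)\le(eL/t)^m\int(e^{ts}-1)\rho(ds).$$

Use this for the factor $\eta_{N_1}$ in the derivation of (14), with $t$ large. With (16), it gives $\Pi_n(U\le L)\to0$ for every $L$, so $b(U)\to1$. Then apply (15) with $B=(L,\infty)$, where $L$ is so large that $\log(\ell_B/\theta)<p_jI_\delta$. This gives $Y_j\to1$, and lemma 1 applies.

*Necessity.* Suppose that all three conditions fail. Since $\ell^*>\theta$ and $\ell$ is analytic, $\ell$ has finitely many maximizers $u_1<\dots<u_r$. Put $M=9u_r$. For $d\in(0,1/3)$ define

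$$E_i=[e^{id},e^{(i+1)d}),\qquad g_i=-\log\rho(E_i)\in(-\infty,\infty].$$

We claim that for some $d$ and some finite $c_1>0$, infinitely many $i\ge1$ satisfy

$$g_i\le c_1e^{id}\qquad\text{and}\qquad g_{i+1}>g_i+Md^2e^{id}. \tag{19}$$

Fix $d$. As condition 2 fails, $\liminf_i g_ie^{-id}<\infty$. Choose $c_1\ge Md$ larger than this lower limit, so that the first inequality in (19) holds infinitely often. Suppose that (19) holds only finitely often. Then for large $i$ the first inequality implies

$$g_{i+1}\le g_i+Md^2e^{id}\le c_1e^{(i+1)d}.$$

By induction this holds for all large $i$, and summation gives $g_i\le Md\,e^{id}+O(1)$. If $c\ge e^{2d}$, the interval $[x,cx]$ contains some $E_i$. Hence

$$\liminf_{x\to\infty}x^{-1}\log\rho([x,cx])\ge-Mcd.$$

If this happened for every $d$, condition 3 would hold. The claim follows.

Fix such $d$ and $c_1$, and let $i\to\infty$ through the indices satisfying (19). Put $x_i=e^{(i+3/2)d}$. For distinct points $z_1,\dots,z_r$ and a small $\varepsilon>0$, take

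$$P_0=\varepsilon\sum_{j=1}^ru_j\delta_{z_j}+\lambda\alpha_0,\qquad \lambda=1-\varepsilon\sum_{j=1}^ru_j,\qquad n=\lfloor x_i/\varepsilon\rfloor.$$

Then $N_j/(u_jx_i)\to1$ for each $j$.

We first locate $U$. For large $i$, $s\in E_i$ and $u\in[u_1/2,2u_1]$, the ratios $us/N_j$ lie in a compact subset of $(0,\infty)$ that does not depend on $\varepsilon$. The first inequality in (19) therefore gives $\prod_j\eta_{N_j}(u)\ge e^{-c_2x_i}$, with $c_2$ independent of $\varepsilon$. Integrating near $u_1$,

$$\liminf n^{-1}\log Z_n\ge\lambda\log(\ell^*/\theta)-c_2\varepsilon.$$

Let $O_j=\{u:|\log(u/u_j)|<d/8\}$, and let $B$ be the complement of $\bigcup_jO_j$. Then $\ell_B<\ell^*$. Fix $\varepsilon$ so small that $\lambda>1/2$ and $2c_2\varepsilon<\log(\ell^*/\ell_B)$. By (14), $\Pi_n(U\in B)\to0$.

We next show that on $\{U\in O_j\}$ the mass of $z_j$ is wrongly estimated. For large $i$, all $u\in O_j$ and all $s>0$,

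$$|\log(us/N_j)-\log(s/x_i)|<d/4,\qquad N_j\le2u_re^{id}.$$

Thus $|\log(us/N_j)|\le d/4$ forces $s\in E_{i+1}$. On the other hand, $s\in E_i$ implies $|\log(us/N_j)|\le2d$, and so $I(us/N_j)\le4d^2$. By (19),

$$\Pi_n\big(|\log Y_j|\le d/4\,\big|\,U=u\big)\le\frac{\rho(E_{i+1})}{e^{-4d^2N_j}\rho(E_i)}\le\exp(-u_rd^2e^{id})\to0.$$

By (13), there is $\delta>0$ such that $\max_j|\tilde p(\{z_j\})-p_j|>2\delta$ with probability tending to one.

Finally we pass to the weak topology. The variable $U\tilde\mu^{(U)}(\mathbb X)$ has conditional mean $\ell(U)\le\ell^*$, so the mass of $\tilde p$ outside the sample tends to zero. Choose continuous $f_j:\mathbb X\to[0,1]$ equal to one at $z_j$ and to zero at the other atoms. By (17),

$$\tilde p(f_j)-P_0(f_j)-\big[\tilde p(\{z_j\})-p_j\big]-\lambda\{b(U)-1\}\alpha_0(f_j)\to0.$$

The function $b$ is bounded on $\bigcup_jO_j$, and $\alpha_0(f_j)$ can be made arbitrarily small. For such $f_j$, the neighbourhood $\{P:\max_j|P(f_j)-P_0(f_j)|<\delta\}$ has posterior probability tending to zero along our sample sizes. $\square$

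### Proof of proposition 2

By (4), $\rho([x,cx))=e^{-\tau x+o(x)}$ for each $c>1$. So for fixed $0<x<x'$,

$$m^{-1}\log\rho\{s:x\le us/m<x'\}\to-\tau x/u\qquad(m\to\infty),$$

uniformly for $u$ in compact subsets of $(0,\infty)$. The function $x\mapsto I(x)+\tau x/u$ has the unique minimizer $1-w$, with minimum $-\log(1-w)$.

In the integral defining $\eta_m(u)$, split the range $us/m\in[1/L,L)$ into finitely many short intervals, and bound the remaining part by (11) with $L$ large. This gives, uniformly on compact sets of $u$,

$$m^{-1}\log\eta_m(u)\to\log(1-w).$$

It also shows that, for each $\delta>0$, the region $|us/m-(1-w)|\ge\delta$ contributes a uniformly vanishing fraction of $\eta_m(u)$.

On such a compact set, for each $\varepsilon>0$, we have $|\log\eta_m(u)-m\log(1-w)|\le\varepsilon m+O(1)$ for all $m\ge1$. By (3), the density (12) therefore equals

$$Z_n^{-1}\exp\{nF_\lambda(w)+o(n)\}$$

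uniformly on compact sets. Together with (16), this gives $\liminf n^{-1}\log Z_n\ge\max F_\lambda$. Hence every compact subset of $(0,1)\setminus\mathcal M_\lambda$ has vanishing posterior probability.

Values of $W$ near $1$ are excluded because $\Pi_n(U<u_0)\to0$. If $0\notin\mathcal M_\lambda$, then $\max F_\lambda>0$, and (14) with $B=(L,\infty)$ and $L$ large excludes values near $0$. This proves the first limit in (5).

For the second limit we apply lemma 1 with $V=W$. The function $\lambda b(u)-\lambda-(1-\lambda)w$ extends continuously by zero to $w=0$. For $w>0$ it equals $w(1-w)F_\lambda'(w)$. It therefore vanishes on $\mathcal M_\lambda$, which gives the second hypothesis of the lemma.

For the first hypothesis, fix $j$ and $\delta>0$. Take $L$ so large that $W\le\delta$ on $\{U>L\}$ and, by (15) and (16), $\Pi_n(U>L,|Y_j-1|\ge\delta)\to0$. On $\{u_0\le U\le L\}$, the concentration shown above gives $Y_j-(1-W)\to0$. As $\delta$ is arbitrary, (5) follows.

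If $\lambda<\lambda_*$, then $\mathcal M_\lambda=\{0\}$ and the prior is consistent. If $\lambda>\lambda_*$, then $\mathcal M_\lambda$ is bounded away from zero, and we apply (5) to any $f$ with $P_c(f)\ne P_0(f)$. $\square$

### Proof of proposition 3

Proposition 1 covers $\lambda\in\{0,1\}$. For $0<\lambda<1$, (5) gives consistency if $F_\lambda<0$ on $(0,1)$, and inconsistency if $\max F_\lambda>0$. It remains to prove inconsistency when $\max F_\lambda=0=F_\lambda(w_1)$ for some $w_1\in(0,1)$. In that case $Q$ is strictly increasing.

By (6), $\pi(w)$ is proportional to

$$w^{\theta-1}(1-w)^{-1}e^{nF_\lambda(w)}\,Q(w)^{D_n-\lambda n}$$

times a positive non-decreasing function of $w$. By the law of the iterated logarithm, almost surely $D_n-\lambda n\ge\sqrt n$ infinitely often. Along these $n$,

$$\frac{\Pi_n(W\le w_1/2)}{\Pi_n(w_1\le W\le w_1+1/n)}\le O(n)\left\{\frac{Q(w_1/2)}{Q(w_1)}\right\}^{\sqrt n}\to0.$$

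Inconsistency follows from (5). $\square$

### Proof of proposition 4

We use a variant of the construction in section 3.1 of Trippa & Favaro (2012). Choose a compact interval $[\zeta,\xi]\subset(0,\infty)$ with $R=\rho([\zeta,\xi])>0$. Take it so large that, with probability greater than $1-\varepsilon/2$, the jumps of $\tilde\mu$ outside it sum to less than $\varepsilon T/4$.

Delete those jumps. Replace each remaining jump $s$ by an independent Gamma variable with shape $\lceil\tau s\rceil$ and rate $\tau$. Then add an independent CRM with intensity $\theta s^{-1}e^{-\tau s}ds\,\alpha_0(dx)$, where $0<\theta\le R$.

As $\tau\to\infty$, the finitely many new jumps converge in probability to the old ones, and the added mass has mean at most $R/\tau$. So for large $\tau$ and each $\theta\in(0,R]$, the new measure is within $\varepsilon T/2$ of $\tilde\mu$ in total variation norm, with probability greater than $1-\varepsilon$. Its normalization then satisfies the required bound. Fix such a $\tau$ with $\tau\zeta\ge2/\varepsilon^2$.

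The resulting NRMI belongs to $\mathcal C$, with

$$Q(w)=1+\theta^{-1}\sum_{i\ge\tau\zeta}iR_iw^i,\qquad R_i=\rho\{s\in[\zeta,\xi]:\lceil\tau s\rceil=i\},\qquad \sum_iR_i=R.$$

For $\tilde p_1$ take $\theta=R$. Since $iw^{i-1}(1-w)\le1$, we get $(1-w)Q(w)\le1$, which is condition 1 of proposition 1.

For $\tilde p_2$ take $\theta$ so small that $Q(1/2)^\varepsilon\ge4$. Let $\varepsilon\le\lambda<1$ and $w\in\mathcal M_\lambda$. Then $F_\lambda(w)\ge F_\lambda(1/2)\ge\log2$, so $w>0$ and $Q(w)\ge2$. The equation $F_\lambda'(w)=0$ gives

$$\frac{w}{1-w}=\lambda\,\frac{wQ'(w)}{Q(w)}\ge\varepsilon\tau\zeta\Big(1-\frac1{Q(w)}\Big)\ge\frac1\varepsilon .$$

Therefore $1-w\le\varepsilon$. $\square$
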